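\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\property}[2]{\begin{center}\textbf{(P#1)} \textit{#2}\end{center}}

\title{Optimal Rates for the Union-Free Generic Depth\\ on Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to estimate the union-free generic (ufg) depth of a distribution on the partial orders of $m$ items. The empirical depth is known to be uniformly consistent, but without a rate. If the normalizing sum of the depth is at least $\zeta$, we prove that uniform accuracy $\varepsilon$ with confidence $1-\delta$ requires $\Theta((m^2+\log(1/\delta))/(\zeta\varepsilon^2))$ observations, and that the empirical depth attains this bound. On the orders of dimension at most $d$, for every $2\le d\le m$, the term $m^2$ becomes $dm\log(2m/d)$. At the observed orders, the error has a bound independent of $m$. Finding a nearly deepest order is cheaper and takes $\Theta((m^2+\zeta^{-1}\log(1/\delta))/\varepsilon^2)$ observations. Maximizing the empirical depth does not attain this last bound, and we determine its sample complexity as well.
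\end{abstract}

\noindent\textbf{Keywords:} partial orders, data depth, consistency, minimax rates, order dimension, benchmarking

\section{Introduction}

\textit{Partial orders} appear as data whenever a fixed collection of items is judged repeatedly by criteria that may disagree. In machine learning, for example, each benchmark data set orders a collection of algorithms by dominance in several performance measures. To describe which of these orders are typical, Blocher, Schollmeyer, Jansen and Nalenz~\cite{bsjn} introduced the \textit{union-free generic (ufg) depth}, an analogue of the simplicial depth~\cite{liu}.

The statistical basis of their method is a consistency theorem: for a fixed distribution on the partial orders of a fixed finite set, the empirical depth converges uniformly and almost surely to the population depth. The proof applies the law of large numbers to the frequency of each partial order. As $m$ items carry $2^{\Theta(m^2)}$ orders, it leaves open whether even polynomially many observations suffice. We replace this theorem by finite-sample bounds that no estimator can improve, up to absolute constants. They are sharp simultaneously in the number of items, the order dimension, the accuracy, the confidence and the normalizing sum of the depth.

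Three lines of earlier work are close to ours. First, the ufg depth was developed further in~\cite{bsnj} and extended to other data types in~\cite{bs}, where a differently normalized version is written through $U$-statistics and its consistency is studied. To our knowledge, neither paper gives finite-sample rates or lower bounds.

Second, uniform deviation bounds are known for the halfspace depth~\cite{bf} and for metric depths of total orders~\cite{goibert}. Inference at the observed objects is treated for a metric depth in~\cite{lz}, and the failure of uniform consistency for the related band depth on function spaces is shown in~\cite{gn}. These results do not cover the ufg depth. It is a ratio of two polynomials in the distribution, their degree grows with $m$, and the denominator can be arbitrarily small.

Third, we use several classical techniques. Our concentration argument adapts those of Hoeffding~\cite{hoeffding} and Janson~\cite{janson}. The lower bounds use a counting form of Fano's inequality, cf.~\cite{dw}. Counting orders by Warren's theorem~\cite{warren} goes back to Alon and Scheinerman~\cite{as}, and we combine it with the exponential substitution that turns orthants into halfspaces, cf.~\cite{pt}. The new ingredients are the families of hard distributions and a structural lemma on nearly degenerate distributions, which separates finding a deepest order from estimating the depth.

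Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:ufg} recalls the depth and defines the estimation problems. Section~\ref{sec:prop} presents the results, whose formal statements and proofs are in the appendix. Section~\ref{sec:ml} interprets them for benchmarking, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Let $M$ be a set of $m$ items and $\Pcal$ the set of all \textit{partial orders (posets)} on $M$. We omit the reflexive pairs. A poset is then a set of \textit{coordinates}, that is, of ordered pairs of distinct items, and $\emptyset$ is the trivial poset. In particular, $\log\#\Pcal\le m^2$. Symmetric difference is written $\sd$.

A poset has \textit{dimension} at most $d$ if it is an intersection of $d$ total orders. These posets form the set $\Pcal_d$. We use the standard facts that $\Pcal_m=\Pcal$ and that disjoint unions and ordinal sums preserve dimension at most two.

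The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We write $\KL$ for the Kullback--Leibler divergence, and recall that $\KL(\nu\|\mu)\le\sum_p(\nu(p)-\mu(p))^2/\mu(p)$.

\section{Estimating the Union-Free Generic Depth}\label{sec:ufg}

Following~\cite{bsjn}, the \textit{closure} of $S\subseteq\Pcal$ is
\[
\gamma(S)=\Big\{p\in\Pcal \;\Big|\; \bigcap_{q\in S}q\subseteq p\subseteq\bigcup_{q\in S}q\Big\}.
\]
So $p\in\gamma(S)$ means that on each coordinate, $p$ agrees with some member of $S$. The family $\Sscr$ of \textit{ufg sets} consists of all $S$ such that
\begin{enumerate}
\item[(C1)] $S\subsetneq\gamma(S)$,
\item[(C2)] $\gamma(S)$ is not a union of closures of proper subsets of $S$.
\end{enumerate}
Let $\nu$ be a probability measure on $\Pcal$. The \textit{weight} of a family $\Ascr$ of subsets of $\Pcal$ is $w(\Ascr)=\sum_{S\in\Ascr}\prod_{q\in S}\nu(q)$. The \textit{ufg depth} is
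\[
D(p)=\frac{N(p)}{Z},\qquad N(p)=w(\{S\in\Sscr\mid p\in\gamma(S)\}),\qquad Z=w(\Sscr),
\]
with $D\equiv0$ if $Z=0$. Thus $1/Z$ is the normalizing constant of~\cite{bsjn}. Replacing $\nu$ by the empirical measure $\nu_n$ of an i.i.d.\ sample $p_1,\dots,p_n$ gives $w_n,N_n,Z_n$ and the \textit{empirical ufg depth} $D_n$. The \textit{regret} of a poset $p$ is $\max_qD(q)-D(p)$.

The \textit{sample complexity} of a procedure is the least $n_0$ such that it succeeds with probability at least $1-\delta$, for all $n\ge n_0$ and all $\nu$ with $Z\ge\zeta$. We study three such numbers.
\begin{itemize}
\item $n_{\rm unif}(d)$ is the least sample complexity of returning a function $\hat D$ with $\max_{p\in\Pcal_d}|\hat D(p)-D(p)|\le\varepsilon$.
\item $n_{\rm deep}$ is the least sample complexity of returning a poset of regret at most $\varepsilon$.
\item $n_{\rm emp}$ is the sample complexity, for the latter task, of returning a maximizer of $D_n$ on $\Pcal$, with any fixed rule for ties.
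\end{itemize}
In statements about these numbers we assume $m\ge4$ and $0<\varepsilon,\delta,\zeta\le c_0$, where $c_0$ is a sufficiently small absolute constant.

\section{Finite-Sample Properties of the UFG Depth}\label{sec:prop}

We first consider the depth values and then the location of their maximum.

\subsection{Properties of the Empirical UFG Depth}

The empirical depth satisfies
\property{1}{a distribution-free error bound.}
For every $m$, $n$, $\nu$ and every fixed nonempty $\Qcal\subseteq\Pcal$, with probability at least $1-\delta$,
\begin{equation}\label{eq:P1}
\max\{Z,Z_n\}\cdot\max_{p\in\Qcal}(D_n(p)-D(p))^2\le\frac{12\log(4\#\Qcal/\delta)}{n},
\end{equation}
see Theorem~\ref{th:upper}. Since $Z_n$ is computed along with $D_n$, this is also a confidence band.

Taking $\delta=n^{-2}$ and applying the Borel--Cantelli lemma gives $\max_p|D_n(p)-D(p)|\to0$ almost surely whenever $(m^2+\log n)/(nZ)\to0$. Here $m$ and $\nu$ may change with $n$. For fixed $m$ and $\nu$ we recover the consistency theorem of~\cite{bsjn}, the case $Z=0$ being trivial.

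Our main result is the
\property{2}{minimax optimality of $D_n$ in every order dimension $d\ge2$.}
More precisely, Theorem~\ref{th:unif} shows that for all $2\le d\le m$,
\begin{equation}\label{eq:P2}
n_{\rm unif}(d)\asymp\frac{dm\log(2m/d)+\log(1/\delta)}{\zeta\varepsilon^2},
\end{equation}
and that $D_n$ attains this order. The case $d=m$ concerns all posets and gives $(m^2+\log(1/\delta))/(\zeta\varepsilon^2)$. The lower bound holds even if all observations are known to have dimension at most two.

Often only the depths of the observed posets are of interest. For these we have
\property{3}{an error bound that does not involve the number of items.}
With probability at least $1-\delta$,
\begin{equation}\label{eq:P3}
\max\{Z,Z_n\}\cdot\max_{i\le n}(D_n(p_i)-D(p_i))^2\le\frac{26\log(4n/\delta)}{n}.
\end{equation}
For $Z$ and $\delta$ bounded away from zero, \eqref{eq:P1} and~\eqref{eq:P3} give the rate $\sqrt{\min\{m^2,\log n\}/n}$ at the observed posets. Theorem~\ref{th:obs} shows that this rate is optimal.

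\subsection{Properties of the Deepest Posets}

In~\eqref{eq:P2}, the costs of many items and of a small $Z$ multiply. For the maximum we obtain instead
\property{4}{an additive sample complexity,}
namely, by Theorem~\ref{th:deep},
\begin{equation}\label{eq:P4}
n_{\rm deep}\asymp\frac{m^2}{\varepsilon^2}+\frac{\log(1/\delta)}{\zeta\varepsilon^2}.
\end{equation}
This order is attained by the following \textit{two-stage rule}, which uses none of $\varepsilon,\delta,\zeta$.
\begin{enumerate}
\item From the first half of the sample, form a list. It contains one maximizer of the empirical depth, and all posets $q\sd q'\sd q''$ with $q,q',q''$ among the $30$ most frequent observations, repetitions allowed.
\item Return a member of the list that has maximal empirical depth in the second half.
\end{enumerate}
Such a modification is needed, because we also prove the
\property{5}{suboptimality of the empirically deepest poset.}
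By Theorem~\ref{th:emp},
\begin{equation}\label{eq:P5}
n_{\rm emp}\asymp\frac{m^2}{\varepsilon^2}+\frac{m^2}{\zeta\varepsilon}+\frac{\log(1/\delta)}{\zeta\varepsilon^2}.
\end{equation}
For example, fix $\varepsilon$ and $\delta$ and let $\zeta=m^{-2}$. Then maximizing $D_n$ needs on the order of $m^4$ observations, whereas the two-stage rule needs on the order of $m^2$.

\section{Consequences for Comparing Machine Learning Algorithms}\label{sec:ml}

Suppose that $m$ algorithms are compared by $d\ge2$ performance measures, without ties, on $n$ independent data sets. Then the possible outcomes are the posets in $\Pcal_d$. By (P2), the number of data sets needed to assess how typical every possible outcome is grows like $dm\log(2m/d)$. Outlier detection within the benchmark suite uses only the observed posets. By (P3), its accuracy depends on the number of algorithms only through $Z$. Finally, $Z$ is small when most data sets give the same order. By (P5), the maximizer of $D_n$ over all posets can be unreliable in this situation.

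The constants in~\eqref{eq:P1} and~\eqref{eq:P3} are not optimized. They are too large to give informative bands for the $80$ data sets analyzed in~\cite{bsjn}.

\section{Conclusion}\label{sec:concl}

We have strengthened the consistency theorem for the ufg depth to matching upper and lower bounds. The empirical depth is an optimal estimator of the depth, but its maximizer is not an optimal estimator of a deepest poset. Three questions are not addressed here.

\textbf{Smaller Models:} The lower bound in~\eqref{eq:P2} requires $d\ge2$. It does not cover total orders or parametric models.

\textbf{Narrower Bands:} A bootstrap calibration could make~\eqref{eq:P1} useful for small benchmark suites.

\textbf{Other Closure Operators:} The proofs of~\eqref{eq:P1} and~\eqref{eq:P3} use only that the sets in $\Sscr$ have at least two members. Whether they are sharp for other data types depends on the closure operator.

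\appendix
\section{Proofs of Section~\ref{sec:prop}}

We repeatedly use that the $k$-element subsets of a set of mass $\lambda$ have total weight at most $\lambda^k/k!$. In particular, $Z\le e-2<1$, and the derivative of $w(\Ascr)$ with respect to any single mass lies in $[0,e]$.

We begin with two elementary facts. The first is essentially~\cite[Lemma~1]{note}, and the second adjusts the description of ufg pairs in~\cite{bsjn}.\footnote{That description uses transitive reductions. We need the posets themselves: the reductions of $\{(a,b)\}$ and of the chain $a<b<c$ differ in one pair, yet $\{(a,b),(a,c)\}$ lies strictly between these posets.}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $S\in\Sscr$ if and only if $\#S\ge2$ and some $p\in\gamma(S)$ lies in no $\gamma(S\setminus\{q\})$, $q\in S$. In particular, no member of a ufg set lies in the closure of the others.
\item $\{p,q\}\in\Sscr$ if and only if $\#(p\sd q)\ge2$.
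\end{enumerate}
\end{lemma}
\begin{proof}
Sets with fewer than two members violate (C1). For larger sets, the stated condition is (C2) by monotonicity of $\gamma$. Such a $p$ lies outside $S$, so (C1) follows.

By Claim~1, a pair is ufg exactly when its closure contains a third poset. This is impossible if $\#(p\sd q)=1$. Let $\#(p\sd q)\ge2$. If neither poset contains the other, take $p\cap q$. If $p\subset q$, some covering pair of $q$ is missing from $p$, and deleting it from $q$ gives a third poset.
\end{proof}

As every ufg set has at least two members, the bound on the derivatives gives
\begin{equation}\label{eq:Z}
Z\le3\eta\quad\text{if some poset has mass }1-\eta.
\end{equation}

\subsection{Error Bounds for the Empirical Depth}

The next lemma treats ufg sets of all sizes at once.

\begin{lemma}\label{lem:conc}
For $\Ascr\subseteq\Sscr$ and $x\ge\log4$, with probability at least $1-2e^{-x}$,
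\[
\big|\sqrt{w_n(\Ascr)}-\sqrt{w(\Ascr)}\big|\le\sqrt{6x/n}.
\]
\end{lemma}
\begin{proof}
For $I\subseteq\{1,\dots,n\}$, let $\xi_I$ indicate that the $p_i$, $i\in I$, are distinct and form a member of $\Ascr$. Then
\begin{equation}\label{eq:expand}
w_n(\Ascr)=\sum_{\#I\ge2}n^{-\#I}\xi_I .
\end{equation}
In the expectation, the weight of the $k$-element sets is multiplied by $n(n-1)\cdots(n-k+1)/n^k$, which lies between $1-\binom k2/n$ and $1$. Hence
\[
0\le w(\Ascr)-\E w_n(\Ascr)\le\sum_{k\ge2}\frac{\binom k2}{n\,k!}=\frac{e}{2n}\le\frac xn .
\]

For $2\le k\le n$ and a permutation $\pi$ of the indices, let $B_{k,\pi}$ be the sum of $\xi_I$ over the first $\lfloor n/k\rfloor$ consecutive disjoint $k$-blocks of $\pi$. This variable is binomial. Put $Y=\frac n2w_n(\Ascr)$. By symmetry, and since $\lfloor n/k\rfloor\ge(n-k+1)/k$,
\[
Y=\sum_{k=2}^n\frac{\alpha_k}{n!}\sum_\pi B_{k,\pi},\qquad
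\alpha_k=\frac{\binom nk}{2n^{k-1}\lfloor n/k\rfloor}\le\frac1{2(k-1)!}.
\]
The $\alpha_k$ sum to less than one. A binomial variable $B$ satisfies $\E e^{\lambda B}\le\exp((e^\lambda-1)\E B)$ for all real $\lambda$. By H\"older's inequality, so does $Y$.

Let $\mu=\E Y$, which we may assume positive. Chernoff's method bounds $\Pr(Y\ge y)$ for $y>\mu$, and $\Pr(Y\le y)$ for $0\le y<\mu$, by
\[
\exp\big(-y\log(y/\mu)+y-\mu\big)\le\exp\big(-(\sqrt y-\sqrt\mu)^2\big),
\]
where we used $\log(y/\mu)\ge2(1-\sqrt{\mu/y})$. So $|\sqrt{w_n(\Ascr)}-\sqrt{\E w_n(\Ascr)}|\le\sqrt{2x/n}$ with probability at least $1-2e^{-x}$. The bias adds at most $\sqrt{x/n}$, and $(1+\sqrt2)^2<6$.
\end{proof}

With this, we obtain (P1) and (P3).

\begin{theorem}\label{th:upper}
For all $m,n,\nu$, all nonempty $\Qcal\subseteq\Pcal$ and all $\delta\in(0,1)$, each of~\eqref{eq:P1} and~\eqref{eq:P3} holds with probability at least $1-\delta$.
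\end{theorem}
\begin{proof}
Fix $p$. Let $v=(\sqrt{N(p)},\sqrt{Z-N(p)})\in\mathbb R^2$ and let $v_n$ be its empirical version. We claim that
\[
\max\{Z,Z_n\}(D_n(p)-D(p))^2\le\|v_n-v\|^2 .
\]
This is clear if one vector vanishes. Otherwise write $v=\sqrt Z(\sin\phi,\cos\phi)$ and $v_n=\sqrt{Z_n}(\sin\psi,\cos\psi)$. Then
\[
|D_n(p)-D(p)|=|\sin^2\psi-\sin^2\phi|\le|\sin(\psi-\phi)|.
\]
The longer vector has distance $\sqrt{\max\{Z,Z_n\}}\,|\sin(\psi-\phi)|$ from the line spanned by the other, and the claim follows.

Both $N(p)$ and $Z-N(p)$ are weights of subfamilies of $\Sscr$. Lemma~\ref{lem:conc} with $x=\log(4\#\Qcal/\delta)$ and a union bound give~\eqref{eq:P1}.

For~\eqref{eq:P3}, put $x=\log(4n/\delta)$ and fix $i$. Replace $p_i$ in the sample by an independent copy. Conditionally on $p_i$, apply Lemma~\ref{lem:conc} to the new sample and the two families determined by $p=p_i$. By~\eqref{eq:expand}, the replacement changes each weight by at most $((1+1/n)^{n-1}-1)/n\le(e-1)/n$. So, with probability at least $1-\delta/n$, both entries of $v_n-v$ have absolute value at most $\sqrt{6x/n}+\sqrt{(e-1)/n}\le\sqrt{13x/n}$. A union bound over $i$ completes the proof.
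\end{proof}

From now on, write $H=dm\log(2m/d)$. To apply the theorem to $\Pcal_d$, we count its members.

\begin{lemma}\label{lem:count}
For $2\le d\le m$ we have $\log\#\Pcal_d\lesssim H$.
\end{lemma}
\begin{proof}
For $d>m/2$, use $\log\#\Pcal\le m^2$. Let $d\le m/2$. Warren's theorem~\cite{warren} states that $r$ real polynomials of degree at most two in $s\le r$ variables attain at most $(8er/s)^s$ sign vectors in $\{\pm1\}^r$. Apply it to the $m^2$ polynomials $\sum_{i=1}^du_{a,i}v_{b,i}-1$, $a,b\in M$, in $2dm$ variables.

Let $p$ be the intersection of total orders with rank functions $r_1,\dots,r_d$. Put $u_{a,i}=(d+1)^{r_i(a)}$ and $v_{b,i}=(d+1)^{-r_i(b)}$. The polynomial of $(a,b)$ is then negative if $(a,b)\in p$, and positive otherwise. Hence $\#\Pcal_d\le(4em/d)^{2dm}$.
\end{proof}

\subsection{Optimality of the Empirical Depth}

We use the following standard form of Fano's inequality.

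\begin{lemma}\label{lem:fano}
Let $\KL(\nu_\sigma\|\nu_0)\le\kappa$ for all $\sigma\in\{\pm1\}^k$. Suppose that each possible output of a procedure is correct for at most a fraction $\rho$ of the $\sigma$. If, given $n$ observations, the procedure is correct with probability at least $1/2$ under every $\nu_\sigma$, then $n\kappa\ge\frac12\log(1/\rho)-\log2$.
\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly, and draw the sample either from $\nu_\sigma$ or from $\nu_0$. The divergence between the two joint laws is at most $n\kappa$. The output is correct with probabilities $a\ge1/2$ and $b\le\rho$, respectively. By data processing, $n\kappa\ge a\log(1/b)-\log2$.
\end{proof}

The dependence on $\delta$ comes from a pair of distributions.

\begin{lemma}\label{lem:two}
Both $n_{\rm unif}(2)$ and $n_{\rm deep}$ are $\gtrsim\log(1/\delta)/(\zeta\varepsilon^2)$, even for measures on $\Pcal_2$.
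\end{lemma}
\begin{proof}
Let $1,2,3$ denote coordinates $(a,b_1),(a,b_2),(a,b_3)$. All their subsets lie in $\Pcal_2$. Put $\eta=2\zeta$ and $\theta=8\varepsilon$. For $\sigma=\pm1$, give mass $(1-\eta)/2$ to each of $\emptyset$ and $\{1\}$, mass $\eta(1-\sigma\theta)/2$ to $\{2,3\}$, and mass $\eta(1+\sigma\theta)/2$ to $\{1,2,3\}$.

Any three of these posets include two complementary ones, whose closure contains all four. By Lemma~\ref{lem:basic}, the ufg sets of positive weight are therefore the four pairs of one of the first two posets with one of the last two. So $Z=\eta(1-\eta)\ge\zeta$. For $p\subseteq\{1,2,3\}$ we get $D(p)=(3+\sigma\theta)/4$ if $1\in p$, and $D(p)=(3-\sigma\theta)/4$ otherwise. All other posets have depth zero.

The two values differ by $4\varepsilon$, so success in either task identifies $\sigma$. The divergence between the two measures is $\eta\theta\log\frac{1+\theta}{1-\theta}\le4\eta\theta^2$. The error probabilities of a test between laws $P,Q$ sum to at least $\frac12e^{-\KL(P\|Q)}$, see~\cite[Lemma~2.6]{tsybakov}. Hence $2\delta\ge\frac12e^{-4n\eta\theta^2}$.
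\end{proof}

For the remaining constructions, split $M$ into $A$ and $B$ with $\#A=\lfloor m/2\rfloor$, and put $E=A\times B$. Every subset of $E$ is a poset. For $a\in A$ and $B'\subseteq B$, the poset $E\setminus(\{a\}\times B')$ lies in $\Pcal_2$. Indeed, it is the intersection of the block orders $(A\setminus\{a\},B',a,B\setminus B')$ and $(a,A\setminus\{a\},B\setminus B',B')$, with each block ordered oppositely in the two.

\begin{lemma}\label{lem:hard}
Let $m\ge4$, $2\le d\le m$, $1\le k\le H/70$, $0<\eta\le1/2$ and $0<\varepsilon\le1/48$. There are measures $\nu_0,\nu_\sigma$ on $\Pcal_2$ and posets $q_\sigma\in\Pcal_d$, $\sigma\in\{\pm1\}^k$, with $\KL(\nu_\sigma\|\nu_0)\lesssim\eta\varepsilon^2$ and such that, under $\nu_\sigma$,
\[
Z\ge\eta/2\qquad\text{and}\qquad D(q_\sigma)-D(q_\tau)>2\varepsilon\ \text{ whenever }\langle\sigma,\tau\rangle<k/2 .
\]
\end{lemma}
\begin{proof}
Part 1: We construct the posets. Put
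\[
r=\#B-1\ge m/4,\qquad t=\min\{\lfloor d/2\rfloor,r\}\ge d/4,\qquad \ell=1+\lfloor\log_4(r/t)\rfloor\ge\tfrac12\log_4(2m/d).
\]
Since $t\ell2^{\ell-1}\le t4^{\ell-1}\le r$, we can choose in $B$ an item $b_*$ and further distinct items $b_{s,I,i}$ for $1\le s\le t$ and $i\in I\subseteq\{1,\dots,\ell\}$. Let $B_s$ consist of those with first index $s$. The sets
\[
F_{a,s,i}=\{(a,b_{s,I,i})\mid I\ni i\},\qquad a\in A,\ s\le t,\ i\le\ell,
\]
are nonempty and disjoint. Their number is $\#A\cdot t\ell\ge H/(24\log4)\ge2k$.

For any choice of sets $I(a,s)\subseteq\{1,\dots,\ell\}$, the poset
\[
q=\{(a,b_{s,I(a,s),i})\mid a\in A,\ s\le t,\ i\in I(a,s)\}
\]
meets $F_{a,s,i}$ exactly when $i\in I(a,s)$. We check that $q\in\Pcal_d$. Fix $s$ and delete the items of $\bigcup_{s'\ne s}B_{s'}$. What remains of $q$ is a disjoint union of complete bipartite orders and isolated items. Put the deleted items back as an antichain above all others. This gives a poset $q^s\supseteq q$ of dimension at most two. An item of $B_s$ has the same predecessors in $q^s$ as in $q$, and an item outside all $B_s$ is minimal in every $q^s$. So $q=\bigcap_sq^s$ has dimension at most $2t\le d$.

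Select $2k$ of the sets $F_{a,s,i}$ and rename them $F_{j,\pm}$, $1\le j\le k$. Let $q_\tau$ be a poset as above that avoids $F_{j,\tau_j}$ and meets $F_{j,-\tau_j}$ for all $j$.

Part 2: We construct the measures. Put $\theta=48\varepsilon$ and
\[
\nu_\sigma(\emptyset)=1-\eta,\qquad\nu_\sigma(E\setminus F_{j,\pm})=\frac{\eta(1\pm\theta\sigma_j)}{2k}.
\]
Define $\nu_0$ in the same way with $\theta=0$. Then $\KL(\nu_\sigma\|\nu_0)\le\eta\theta^2$. All pairs $\{\emptyset,E\setminus F_{j,\pm}\}$ are ufg. Together with~\eqref{eq:Z}, this gives $\eta/2\le Z\le3\eta$.

Let $S$ be a ufg set of positive weight. If $\emptyset\notin S$, all members contain $A\times\{b_*\}$, so no $q_\tau$ lies in $\gamma(S)$. If $\emptyset\in S$ and $\#S\ge3$, every subset of $E$ lies in $\gamma(S)$. Finally, the closure of $\{\emptyset,E\setminus F_{j,\pm}\}$ contains $q_\tau$ exactly when $\tau_j=\pm1$. Hence
\[
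N(q_\sigma)-N(q_\tau)=(1-\eta)\eta\theta\,\frac{k-\langle\sigma,\tau\rangle}{2k}.
\]
If $\langle\sigma,\tau\rangle<k/2$, division by $Z$ gives more than $\theta/24=2\varepsilon$.
\end{proof}

We can now prove (P2).

\begin{theorem}\label{th:unif}
For $2\le d\le m$, relation~\eqref{eq:P2} holds. The upper bound is attained by $D_n$, and the lower bound holds already for measures on $\Pcal_2$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:upper} and Lemma~\ref{lem:count} give the upper bound. Lemma~\ref{lem:two} gives the term $\log(1/\delta)$ of the lower bound, which suffices when $H$ is bounded. So assume $k=\lfloor H/70\rfloor\ge23$, and use Lemma~\ref{lem:hard} with $\eta=2\zeta$.

Given an estimator $\hat D$, let $\hat\tau$ maximize $\hat D(q_\tau)$. Call $\tau$ correct if $\langle\sigma,\tau\rangle\ge k/2$. If $\hat D$ is within $\varepsilon$ of $D$ at all $q_\tau$, then $\hat\tau$ is correct. By Hoeffding's inequality, a fixed $\tau$ is correct for at most a fraction $e^{-k/8}$ of the $\sigma$. Lemma~\ref{lem:fano} yields $n\eta\varepsilon^2\gtrsim k/16-\log2\ge k/32$.
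\end{proof}

The same family shows that the rate at the observed posets is optimal.

\begin{theorem}\label{th:obs}
Let $m$ and $n$ exceed a suitable absolute constant. For every estimator $\hat D$ there is a $\nu$ with $Z\ge1/8$ such that, with probability at least $1/4$,
\[
\max_{i\le n}|\hat D(p_i)-D(p_i)|\gtrsim\sqrt{\min\{m^2,\log n\}/n}.
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:hard} with $d=m$, $\eta=1/2$, $k=\lfloor\min\{H/70,\frac14\log_2n\}\rfloor$ and $\varepsilon=c\sqrt{k/n}$, for a small absolute $c>0$. Mix each of $\nu_0,\nu_\sigma$ with the uniform distribution on the $q_\tau$, giving the latter weight $n^{-2/3}$. By convexity, the divergences do not increase. The values $N(p)$ and $Z$ change by $O(n^{-2/3})$. So for large $n$ we have $Z\ge1/8$, and $D$ changes by at most $\varepsilon/2$.

Define $\hat\tau$ as in the previous proof. For small $c$, Lemma~\ref{lem:fano} gives a $\sigma$ for which $\hat\tau$ is incorrect with probability above $1/2$. In that event, $\hat D$ errs by more than $\varepsilon/2$ at some $q_\tau$. The probability that not all $q_\tau$ are observed is at most $n^{1/4}\exp(-n^{1/12})\le1/4$.
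\end{proof}

\subsection{Deepest Posets}

For posets $p,q$, let $W(p,q)$ be the weight of the ufg sets whose closure contains $p$ but not $q$. Thus $N(p)-N(q)=W(p,q)-W(q,p)$. Call $q$ \textit{prominent} if $\nu(q)\ge Z$ and there is a set $R$ of at most two posets with $\nu(\Pcal\setminus R)\le7\nu(q)$.

The next lemma is the reason for (P4). When $Z$ is small, every poset can be compared with one of at most four posets, against which it gains little unless it also loses more.

\begin{lemma}\label{lem:anchor}
Let $0<Z\le1/8$. There are a set $\Kcal$ of at most four posets and a map $p\mapsto\bar p$ from $\Pcal$ to $\Kcal$ such that
\begin{equation}\label{eq:anchor}
W(p,\bar p)\le\tfrac12W(\bar p,p)+O(Z^2)\qquad\text{for all }p\in\Pcal.
\end{equation}
Moreover, there is a set of at most three prominent posets such that each member of $\Kcal$ equals $q\sd q'\sd q''$ with $q,q',q''$ in this set.
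\end{lemma}
\begin{proof}
Part 1: We find a heavy poset. Two independent draws form a ufg pair with probability at most $2Z\le1/4$. They differ in exactly one coordinate with probability at most $1/2$, since their cardinalities then have different parity. So they coincide with probability at least $1/4$, and some $q_0$ has mass at least $1/4$. This poset is prominent.

For the rest of the proof, represent each $p$ by $p\sd q_0$. This preserves the coordinatewise description of $\gamma$, and $q_0$ becomes $\emptyset$. Number the coordinates so that the masses $\beta_i=\nu(\{i\})$ are nonincreasing, where sets that represent no poset have mass zero. Put
\[
\beta=\sum_{i\ge1}\beta_i,\qquad\lambda=\sum_{i\ge2}\beta_i,\qquad\rho=\sum_{i\ge3}\beta_i .
\]
Call a poset \textit{far} if it has at least two coordinates in this representation. Each far poset forms a ufg pair with $\emptyset$, so the far posets have total mass $\eta\le4Z$.

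Part 2: We bound the gain. We will choose either $\bar p=p$, where nothing is to be shown, or $\bar p=\emptyset$, or, if $\beta_1>0$, $\bar p=p\cap\{1\}$. Put $u=\beta$ for the second choice and $u=\lambda$ for the third.

Let $S$ be counted in $W(p,\bar p)$. For the second choice, $\emptyset\notin\gamma(S)$. For the third, $\gamma(S)$ contains neither $\emptyset$ nor $\{1\}$, since the closure of $p$ with either one contains $\bar p$. The closure of two singletons contains $\emptyset$. So $S$ consists of at least two far posets, or of one singleton and at least one far poset. For the third choice, this singleton is not $\{1\}$. Hence
\[
W(p,\bar p)\le(e^\eta-1-\eta)+u(e^\eta-1)\le\eta^2+2\eta u .
\]
As $2\eta u\le100\eta^2+u^2/100$, inequality~\eqref{eq:anchor} follows once we have
\begin{equation}\label{eq:alt}
u\le3Z\qquad\text{or}\qquad W(\bar p,p)\ge u^2/50 .
\end{equation}

Part 3: We choose $\Kcal$. For $p\in\Kcal$ we always take $\bar p=p$, so let $p\notin\Kcal$.

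If $\beta_1\le2\rho$, take $\Kcal=\{\emptyset\}$. Then $u=\beta\le5\rho$. Choose $i\in p$. All pairs of singletons other than $\{i\}$ count in $W(\emptyset,p)$. Their weight is at least
\[
\tfrac12(\beta-\beta_i)\big(\beta-\beta_i-\max_{j\ne i}\beta_j\big)\ge\rho^2/2\ge u^2/50 .
\]

If $2\rho<\beta_1\le Z$, take $\Kcal=\{\emptyset\}$ again. Then $u=\beta\le\frac52\beta_1\le3Z$.

Finally, let $\beta_1>\max\{2\rho,Z\}$. Then $\{1\}$ is prominent, as $\beta+\eta\le7\beta_1$. If also $\beta_2>\max\{\rho,Z\}$, then $\{2\}$ is prominent, as $\lambda+\eta\le6\beta_2$, and we let $\Kcal$ consist of all posets contained in $\{1,2\}$. Otherwise let $\Kcal=\{\emptyset,\{1\}\}$. Take $\bar p=p\cap\{1\}$, so that $u=\lambda\le\frac32\beta_1$.

The poset $p$ has a coordinate $i\ne1$. The pairs $\{\{1\},\{j\}\}$ with $j\ne1,i$ give $W(\bar p,p)\ge\beta_1(\lambda-\beta_i)$. If we can choose $i\ge3$, or if $\beta_2\le\rho$, then $\beta_i\le\lambda/2$ and $W(\bar p,p)\ge\lambda^2/3$. In the remaining case $p\subseteq\{1,2\}$ and $\beta_2>\rho$. Since $p\notin\Kcal$, we have $\beta_2\le Z$ and hence $\lambda\le2Z$. This proves~\eqref{eq:alt}.

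If $q_1,q_2$ denote the posets represented by $\{1\},\{2\}$, the possible members of $\Kcal$ are $q_0,q_1,q_2$ and $q_0\sd q_1\sd q_2$. This gives the last claim.
\end{proof}

Inequality~\eqref{eq:anchor} plays the role of a margin condition in learning theory, cf.~\cite{mn}, and leads to the following bound.

\begin{lemma}\label{lem:erm}
Let $Z>0$ and $\Lambda=\log(1/\delta)\ge1$. With probability at least $1-\delta$, every maximizer of $D_n$ has regret
\[
\lesssim\frac m{\sqrt n}+\frac{m^2+\Lambda}{nZ}+\sqrt{\frac\Lambda{nZ}} .
\]
\end{lemma}
\begin{proof}
For $Z>1/8$, use Theorem~\ref{th:upper}. Otherwise apply Lemma~\ref{lem:anchor}. Write $G=W(p,\bar p)$ and $L=W(\bar p,p)$, and let $G_n,L_n$ be their empirical versions. Put $r^2=6\log(8\#\Pcal/\delta)/n$ and $r_0^2=6\log(16/\delta)/n\le r^2$. By Lemma~\ref{lem:conc}, with probability at least $1-\delta$ we have for all $p$
\[
|\sqrt{G_n}-\sqrt G|\le r,\qquad|\sqrt{L_n}-\sqrt L|\le r,\qquad|\sqrt{N_n(\bar p)}-\sqrt{N(\bar p)}|\le r_0 .
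\]
Let $p$ maximize $N$ or $N_n$. Then $L\le G$ or $L_n\le G_n$, and in both cases $\sqrt L\le\sqrt G+2r$. By~\eqref{eq:anchor}, $\sqrt G\le\sqrt{L/2}+O(Z)$. Hence $\sqrt L+\sqrt G\lesssim Z+r$. From $N(p)=N(\bar p)+G-L$ and its empirical version, we get
\[
|N_n(p)-N(p)|\lesssim rZ+r^2+r_0\sqrt Z .
\]
Applying this to a maximizer of $N$ and to a maximizer of $N_n$ bounds the regret of the latter by $O(r+r^2/Z+r_0/\sqrt Z)$, as claimed.
\end{proof}

The next theorem is (P4).

\begin{theorem}\label{th:deep}
Relation~\eqref{eq:P4} holds, and the two-stage rule attains the upper bound.
\end{theorem}
\begin{proof}
Part 1: We prove the upper bound. Let each half of the sample have size at least $C(m^2+\log(1/\delta)/Z)/\varepsilon^2$, with $C$ a large constant. We show that the list contains a poset of regret $O(\varepsilon)$ with probability at least $1-\delta$. If $Z\ge\varepsilon$, the empirical maximizer is one, by Lemma~\ref{lem:erm}.

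Let $Z<\varepsilon$, and let $p$ maximize $D$. By~\eqref{eq:anchor}, $N(p)-N(\bar p)\lesssim Z^2$, so $\bar p$ has regret $O(\varepsilon)$. Let $q$ be prominent with associated set $R$, and let $n'$ be the size of the first half. By Chernoff's bounds, with probability at least $1-2e^{-n'Z/8}$,
\[
\nu_{n'}(q)\ge\nu(q)/2\qquad\text{and}\qquad\nu_{n'}(\Pcal\setminus R)\le14\nu(q).
\]
Then at most $2+28$ posets, including $q$, are at least as frequent as $q$. Applying this to the prominent posets of Lemma~\ref{lem:anchor} shows that $\bar p$ is listed with probability at least $1-\delta$.

The list has bounded size and is independent of the second half. By Theorem~\ref{th:upper}, the selection adds $O(\varepsilon)$ to the regret, with probability at least $1-\delta$. Rescaling $\varepsilon$ and $\delta$ gives the upper bound.

Part 2: We construct hard measures. By Lemma~\ref{lem:two}, it remains to prove $n_{\rm deep}\gtrsim m^2/\varepsilon^2$ for large $m$. Label the coordinates in $E$ by $\alpha,\omega,1,\dots,k$, so $k\asymp m^2$. Let $s$ be a small absolute constant, and put
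\[
t=4s^2,\qquad h=\tfrac12-s-t\ge\tfrac14,\qquad\theta=64\varepsilon/s .
\]
We choose $c_0$ after $s$, so that $\theta\le s^2$. The constants in the $O$-terms below do not depend on $s$.

For $\sigma\in\{\pm1\}^k$, let $\nu_\sigma$ give mass $h$ to each of $\emptyset$ and $E$. The \textit{light} posets $f_j=\{j\}$ and $g_j=E\setminus\{j\}$ get masses $x_j$ and $y_j$, where
\[
x_j=\frac{s(1+\theta\sigma_j)}k,\quad y_j=\frac{s(1-\theta\sigma_j)}k\quad(1\le j\le k),\qquad x_\alpha=y_\omega=t,\quad x_\omega=y_\alpha=0 .
\]
Then $Z\ge h^2\ge\zeta$. If $\nu_0$ corresponds to $\theta=0$, then $\KL(\nu_\sigma\|\nu_0)\le2s\theta^2$. A poset $p\not\subseteq E$ has depth zero and regret at least $h^2>\varepsilon$, so we consider only $p\subseteq E$.

Sets whose closure contains all subsets of $E$ contribute to $N(p)$ an amount $K$ that does not depend on $p$. They include all sets containing $\{\emptyset,E\}$, $\{f_j,g_j\}$, $\{E,f_i,f_j\}$ or $\{\emptyset,g_i,g_j\}$, where $i\ne j$. Sets with three or more light members have total weight $O(s^3)$. Each of $\{\emptyset,f_i,f_j\}$, $\{E,g_i,g_j\}$, $\{\emptyset,f_i,g_j\}$ and $\{E,f_i,g_j\}$ has a member in the closure of the other two. By Lemma~\ref{lem:basic}, the remaining ufg sets are $\{E,f_j\}$, $\{\emptyset,g_j\}$, $\{f_i,g_j\}$, $\{f_i,f_j\}$ and $\{g_i,g_j\}$. With $X=\sum_{j\in p}x_j$ and $Y=\sum_{j\in E\setminus p}y_j$, we obtain
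\begin{equation}\label{eq:N}
N(p)=K+h(X+Y)+XY+\sum_{\{i,j\}\supseteq p}x_ix_j+\sum_{\{i,j\}\supseteq E\setminus p}y_iy_j+O(s^3),
\end{equation}
where the sums run over two-element subsets of $E$.

Part 3: We show that good posets are balanced. Let $u$ be the fraction of $1,\dots,k$ that lies in $p$. Then $X=su+t1_{\alpha\in p}+O(s^3)$ and $Y=s(1-u)+t1_{\omega\notin p}+O(s^3)$. The first sum in~\eqref{eq:N} is $O(s^3)$ if $\alpha\in p$, and at most $s^2\le ht$ otherwise. Likewise, the second is $O(s^3)$ if $\omega\notin p$, and at most $ht$ otherwise. Therefore
\[
N(p)\le K+hs+2ht+s^2u(1-u)+O(s^3),
\]
with equality up to $O(s^3)$ if $\alpha\in p$ and $\omega\notin p$. Some such poset has $u(1-u)\ge2/9$, whereas $u(1-u)\le3/16$ outside $[1/4,3/4]$. As $Z<1$ and $\varepsilon\le s^3$, for small $s$ every poset of regret at most $\varepsilon$ has $u\in[1/4,3/4]$.

Part 4: We show that good posets reveal $\sigma$. Suppose that $i\in p$, $\sigma_i=-1$ and $j\notin p$, $\sigma_j=1$. Permutations of $E$ preserve closures of families of subsets of $E$. So replacing $i$ by $j$ in $p$ changes $N(p)$ by the same amount as exchanging $\sigma_i$ and $\sigma_j$. This exchange raises $x_i$ and $y_j$ by $2s\theta/k$ and lowers $y_i$ and $x_j$ by the same amount. On the segment between the two measures,
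\[
\frac{\partial N(p)}{\partial x_l}=h1_{l\in p}+O(s),\qquad\frac{\partial N(p)}{\partial y_l}=h1_{l\notin p}+O(s),
\]
because sets with a further light member contribute $O(s)$. Hence the replacement increases $N(p)$ by $(2h+O(s))\,2s\theta/k\ge s\theta/(2k)$.

If $k/16$ or more disjoint replacements are possible, the regret is at least $s\theta/32=2\varepsilon$. So for a poset of regret at most $\varepsilon$, one of the sets $\{i\in p\mid\sigma_i=-1\}$ and $\{j\notin p\mid\sigma_j=1\}$ has fewer than $k/16$ elements. For fixed $p$ with $u\in[1/4,3/4]$ and uniform $\sigma$, both cardinalities are binomial with at least $k/4$ fair trials. By Hoeffding's inequality, $p$ has regret at most $\varepsilon$ for at most a fraction $2e^{-k/32}$ of the $\sigma$. For large $k$, Lemma~\ref{lem:fano} gives $ns\theta^2\gtrsim k$, that is, $n\gtrsim m^2/\varepsilon^2$.
\end{proof}

Finally, we prove (P5).

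\begin{theorem}\label{th:emp}
Relation~\eqref{eq:P5} holds for every rule of breaking ties.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:erm} gives the upper bound. As $n_{\rm emp}\ge n_{\rm deep}$, it remains to prove $n_{\rm emp}\gtrsim m^2/(\zeta\varepsilon)$ for large $m$. Put $k=\#E$, $\eta=2\zeta$ and $\theta=48\varepsilon$. Give mass $1-\eta$ to $\emptyset$, mass $\eta(1-\theta)$ to $E$, and mass $\eta\theta/k$ to each $g_j=E\setminus\{j\}$. Then $\zeta\le Z\le3\eta$.

By Lemma~\ref{lem:basic}, the ufg sets in the support that omit $\emptyset$ are the sets $\{g_j\mid j\in R\}$ with $\#R\ge2$. Those containing $\emptyset$ are either pairs $\{\emptyset,g_j\}$ or have every subset of $E$ in their closure. Thus, for $Q\subseteq E$,
\[
N(E\setminus Q)=K+\nu(\emptyset)\sum_{j\in Q}\nu(g_j)+\sum_{R\supseteq Q,\ \#R\ge2}\ \prod_{j\in R}\nu(g_j),
\]
with $K$ independent of $Q$. All other posets have depth zero. The same formula holds for $\nu_n$, with another $K$.

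Take $n=\lfloor k/(8\eta\theta)\rfloor$, and let $J$ be the set of $j$ for which $g_j$ is observed. Markov's inequality gives $\Pr(\#J>k/2)\le1/4$. Also $\Pr(\#J\le1)\le ke^{-n\eta\theta/2}\le1/4$ for large $k$. So $2\le\#J\le k/2$ with probability at least $1/2$.

In this event, $Q=J$ maximizes the middle term of the empirical formula and makes the last term positive. The last term vanishes if $Q\not\subseteq J$. Hence every maximizer of $D_n$ has the form $p=E\setminus Q$ with $Q\subseteq J$. For such a poset,
\[
N(\emptyset)-N(p)\ge(1-\eta)\eta\theta/2-(\eta\theta)^2\ge\eta\theta/8 .
\]
Its regret is at least $\theta/24>\varepsilon$. Therefore $n_{\rm emp}>n\gtrsim m^2/(\zeta\varepsilon)$.
\end{proof}

\end{document}
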